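\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{amsthm,amsmath,amssymb,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\one}{\mathbf{1}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\SW}{\mathrm{SW}}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title{Territorial Agreements in Linear Spectrum Sharing Markets: A Tight $3/4$ Welfare Guarantee on Every Conflict Graph}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two service providers (SPs) that share a band can sometimes raise social welfare by agreeing to stay out of the area that both of them cover. We determine how much such agreements can achieve in general. We consider Cournot competition on one shared band, with linear demand and latency, any number of SPs, and any conflict graph among the service areas. We prove that one can always close some areas so that, however the others are each assigned to a single SP, the Nash equilibrium is unique and attains at least $3/4$ of the welfare of a planner who controls all quantities. No prices, quotas or fees are imposed, and the constant is tight. An agreement chosen to maximize the SPs' total revenue attains a tight $1/2$. In contrast, an equilibrium of unrestricted sharing among $n$ SPs can retain only a fraction of order $1/n^2$. For symmetric interference with arbitrary non-negative weights, the tight guarantee is $1/2$, and it returns to $3/4$ if areas can be partially closed.
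\end{abstract}

\section{Introduction}
Shared spectrum allows many service providers (SPs) to operate local networks on the same band. Each SP ignores the congestion that it causes for the others, and so sharing can waste much of the band's value \cite{nguyen,berry}. Regulating prices or traffic requires continuous monitoring. A simpler option is to specify \emph{where} each SP may offer service and to leave everything else to the market.

Mu, Xie, Kadota and Berry \cite{mu} gave evidence that this can help. They studied two SPs with partially overlapping coverage and found numerically that more bandwidth can lower welfare. They also found that an agreement to leave the overlap unserved can raise both revenue and consumer surplus, and they left other forms of cooperation for future work. Their example raises a general question: how close to the social optimum can a market be brought by geographical separation alone?

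We answer this question for the linear, single-band Cournot model of \cite{mu}, extended to any number of SPs and any conflict graph among sub-markets. An agreement only lists which SPs may serve each sub-market, and the SPs then choose their quantities non-cooperatively. The benchmark is a planner who sets all quantities on the same band. Our results are the following:
\begin{itemize}
\item There is always a set of sub-markets to close such that every exclusive assignment of the others has a unique Nash equilibrium with at least $3/4$ of the optimal welfare. The constant is tight, even if every customer is covered by many SPs.
\item Any given traffic plan can be converted into such an agreement that keeps a fraction $\frac34(1-\epsilon)$ of its welfare, in time polynomial in the input size and $1/\epsilon$.
\item If the SPs select the agreement and equilibrium with the highest total revenue, at least $1/2$ of the optimal welfare is attained. This is also tight.
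\item Without an agreement, the worst-case efficiency of $n$ SPs with one access point (AP) each is of order $1/n^2$. An arbitrarily small increase in bandwidth can divide welfare by nearly $(3n+1)/4$. Neither closure nor exclusivity alone guarantees a constant fraction.
\item If the conflict graph is replaced by symmetric non-negative weights, the tight guarantee is $1/2$. Allowing partial closure of sub-markets restores $3/4$.
\end{itemize}

Turning to earlier work, our model belongs to the literature on competition with congestible spectrum \cite{nguyen,berry,mu}. Coordination mechanisms for local services with overlapping coverage are compared in \cite{mu25}. Perakis and Sun \cite{perakis} showed that congestion spillovers can make Cournot competition very inefficient. We know of no earlier constant-factor guarantee for territorial agreements in these models. The closest result is by Pang et al.\ \cite{pang}, who show that choosing which firms may enter which markets secures $3/4$ of the optimal welfare in networked Cournot competition. There a firm imposes no cost on its rivals, the planner's problem is concave, and open access already secures $2/3$. All three properties fail under interference. Removing resources to improve an equilibrium is also familiar from Braess's paradox \cite{roughgarden}.

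Our proofs use several known ideas. The link between uniqueness and the lowest eigenvalue of a network appears in \cite{bramoulle}. Lemma~\ref{lem_select} is a weighted, equilibrium analogue of Favaron's theorem \cite{favaron} that every graph has a vertex set whose members have fewer than $k$ neighbors in it and whose non-members have at least $k$. The support reductions in Theorems~\ref{thm_alg} and \ref{thm_weighted} are in the spirit of \cite{motzkin,ageev}.

\section{Market Model}
There are $n$ SPs and a finite set $V$ of sub-markets. Sub-market $a$ contains a mass $m_a>0$ of non-atomic customers and is covered by a non-empty set $C_a$ of SPs. SP $i\in C_a$ serves a quantity $x_{i,a}\ge0$ there. We write $x_a=\sum_i x_{i,a}$ and call $x=(x_a)_{a\in V}$ a \emph{plan}.

All SPs use one band of bandwidth $W$. Interference is described by an undirected conflict graph on $V$. Let $K_{ab}=1$ if $a=b$ or if $a$ and $b$ conflict, and let $K_{ab}=0$ otherwise. In sub-market $a$ the delivered price is $1-x_a/m_a$ and the latency cost is $(Kx)_a/W$. The service price and the revenue of SP $i$ are
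\begin{equation}
p_a=1-\frac{x_a}{m_a}-\frac{(Kx)_a}{W},\qquad R_i=\sum_a x_{i,a}\,p_a .
\end{equation}
Three remarks on this model are in order:
\begin{enumerate}
\item We call a market \emph{single-AP} if $K_{ab}=1$ exactly when $C_a\cap C_b\neq\emptyset$. The model of \cite{mu} is the single-AP market with coverage sets $\{1\}$, $\{1,2\}$ and $\{2\}$. In general we assume no relation between $K$ and the sets $C_a$, so an SP may own many APs.
\item We omit the constraint $x_a\le m_a$ because it never binds. If $x_a\ge m_a$, then both a serving SP and the planner gain by reducing $x_a$.
\item Scaling $W$ and all sizes by a common factor scales quantities and welfare by that factor. Unless stated otherwise, we normalize $W=1$ and leave the total size free.
\end{enumerate}

Let $d_a=2/m_a$ and $D=\mathrm{diag}(d_a)$. Social welfare is the total revenue $R=\sum_iR_i$ plus the consumer surplus $\sum_a x_a^2/(2m_a)$. Thus
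\begin{equation}
\SW(x)=\one^Tx-x^T\left(\tfrac14D+K\right)x,\qquad \OPT=\max_{x\ge0}\SW(x).
\end{equation}
The maximum exists, although $\SW$ need not be concave. The optimal welfare from serving only sub-market $a$ is
\begin{equation}
w_a=\frac{1}{d_a+4}=\frac{m_a}{2+4m_a}.\label{eq_w}
\end{equation}

An \emph{agreement} specifies, for each $a$, a subset of $C_a$ that may serve $a$. A sub-market is \emph{closed} if this subset is empty. Under \emph{open access} the subset is all of $C_a$. An \emph{exclusive agreement on} $A\subseteq V$ closes the sub-markets outside $A$ and admits exactly one SP to each sub-market in $A$. The cooperation studied in \cite{mu} is the exclusive agreement on the two dedicated areas.

Given an agreement, each SP chooses its permitted quantities to maximize its revenue. We consider pure Nash equilibria. Each of them satisfies
\begin{equation}
p_a\le \frac{x_{i,a}}{m_a}+\sum_bK_{ab}\,x_{i,b}\label{eq_foc}
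\end{equation}
whenever $i$ may serve $a$, with equality if $x_{i,a}>0$.

\section{Main Results}
We first prove the $3/4$ guarantee. We then discuss how the agreement can be found, what happens if the SPs choose it, and how it compares with open access. Weighted interference is treated last.

\subsection{Equilibrium}
\begin{theorem}[Three-quarters guarantee]\label{thm_main}
For any conflict graph, sub-market sizes and bandwidth, there is a set $A\subseteq V$, depending only on these data, such that every exclusive agreement on $A$ has a unique Nash equilibrium. At this equilibrium,
\begin{equation}
\SW\ge\tfrac34\OPT\qquad\text{and}\qquad R\ge\tfrac12\OPT .
\end{equation}
For every $\epsilon>0$ and $k$, there is a single-AP market with all $|C_a|\ge k$ in which every equilibrium of every agreement has $\SW\le(\frac34+\epsilon)\OPT$.
\end{theorem}

\begin{proof}
We begin with the idea. Closing the sub-markets that the planner does not serve makes the equilibrium unique. However, the planner may serve a few customers in each of many conflicting sub-markets, and their SPs would then overload the band. More sub-markets must therefore be closed. We select them with an auxiliary plan $z$ that carries at least as much traffic as the planner does, but on a sufficiently sparse set. We then bound the equilibrium welfare in terms of $z$.

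Call a plan $y\ge0$ with support $B$ \emph{regular} if
\begin{equation}
\tfrac12d_ay_a+2(Ky)_a=1\quad(a\in B),\qquad \tfrac14D+K\succeq0\ \text{ on } B.\label{eq_regular}
\end{equation}
An optimal plan is regular, by the first- and second-order conditions in its positive coordinates. A regular plan has $\SW(y)=\frac12\one^Ty$. Fix a regular $y$ and restrict all vectors and matrices to $B$.

For an exclusive agreement on $A$, let $o_{ab}=1$ if $a$ and $b$ are assigned to the same SP, and let $o_{ab}=0$ otherwise. Define matrices on $A$ by $Q_{ab}=o_{ab}K_{ab}$ and $H=D+K+Q$.

\begin{lemma}\label{lem_unique}
Every exclusive agreement on a set $A\subseteq B$ has a unique equilibrium. It is the unique solution on $A$ of
\begin{equation}
x\ge0,\qquad Hx\ge\one,\qquad x^T(Hx-\one)=0,\label{eq_lcp}
\end{equation}
and it satisfies
\begin{equation}
R=x^T\left(\tfrac12D+Q\right)x,\qquad \SW(x)=x^T\left(\tfrac34D+Q\right)x.\label{eq_values}
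\end{equation}
\end{lemma}
In other words, the planner's second-order condition rules out multiple equilibria.
\begin{proof}
By (\ref{eq_regular}), $K\succeq-\frac14D$ on $A$. The matrix $Q$ is block diagonal, and its blocks are principal submatrices of $K$. Hence $Q\succeq-\frac14D$, and both $H$ and $D+2Q$ are positive definite. The Hessian of an SP's revenue in its own quantities is a block of $-(D+2Q)$. The first-order conditions (\ref{eq_lcp}) are therefore necessary and sufficient for equilibrium. They also characterize the unique maximizer of the strictly concave potential $\one^Tx-\frac12x^THx$ over $x\ge0$. Finally, $p_a=\frac12d_ax_a+(Qx)_a$ whenever $x_a>0$, which gives (\ref{eq_values}).
\end{proof}

For a plan $z$, let $\nu_a=\sum_{b\ne a}K_{ab}z_b$ be the traffic in the neighbors of $a$. Let $P=D+3K$.

\begin{lemma}\label{lem_select}
There is a plan $z\ge0$ on $B$ such that
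\begin{align}
(Pz)_a=2\quad\text{and}\quad \nu_a\le d_az_a&\qquad\text{if } z_a>0,\label{eq_open}\\
\nu_a\ge\tfrac12&\qquad\text{if } z_a=0.\label{eq_closed}
\end{align}
\end{lemma}
We will take $A=\supp z$. The lemma says that open sub-markets see little neighboring traffic under $z$, while closed ones see a lot.
\begin{proof}
Let $s_a=2/(4d_a+3)$, so that $s_a<\frac23$. Define
\begin{equation}
g(z)=4\cdot\one^Tz-z^TPz,\qquad \Psi(z)=g(z)-\frac12\sum_{a:\,z_a>0}s_a .
\end{equation}
On the non-negative orthant, $\Psi$ is upper semicontinuous and tends to $-\infty$ as $\|z\|\to\infty$. Let $z$ be a maximizer. Varying its positive coordinates gives $(Pz)_b=2$ on $\supp z$. In particular, all coordinates are below $\frac23$.

Fix $a$, and let $\hat z$ be the restriction of $z$ to the neighbors $b\neq a$ of $a$. If $\hat z_b>0$, then $(P\hat z)_b\le(Pz)_b-3z_a=2-3z_a$. Hence $\hat z^TP\hat z\le\nu_a(2-3z_a)$. We change $z_a$ by $h$ and rescale its neighbors:
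\[
z'=z+he_a-\theta\hat z,\qquad \theta=\frac{3h}{2-3z_a},
\]
where $e_a$ is the unit vector at $a$. Expanding $g$ gives
\begin{align}
g(z')-g(z)&=2h\big(2-(Pz)_a\big)-h^2(d_a+3)+6h\theta\nu_a-\theta^2\hat z^TP\hat z\nonumber\\
&\ge2h\big(2-(Pz)_a\big)-h^2\left(d_a+3-\frac{9\nu_a}{2-3z_a}\right).\label{eq_move}
\end{align}

\emph{Case $z_a=0$ and $\nu_a<\frac12$}: Take $h=s_a$. Then $\theta<1$, so $z'\ge0$. Since $(Pz)_a=3\nu_a$, the bound (\ref{eq_move}) equals $\frac12s_a+(\frac12-\nu_a)(6s_a-\frac92s_a^2)$. Therefore
\begin{equation}
\Psi(z')-\Psi(z)\ge3s_a\left(\tfrac12-\nu_a\right)>0.\label{eq_add}
\end{equation}

\emph{Case $0<z_a<s_a$}: Take $h=-z_a$. Then $\theta<0$, so $z'\ge0$. Since $3\nu_a=2-(d_a+3)z_a$, the bound (\ref{eq_move}) equals $-2d_az_a^2/(2-3z_a)$. Also $2-3z_a>2-3s_a=4d_as_a$. Therefore
\begin{equation}
\Psi(z')-\Psi(z)\ge\frac{s_a}{2}-\frac{z_a^2}{2s_a}\ge\frac{s_a-z_a}{2}>0.\label{eq_drop}
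\end{equation}

Neither case can occur at a maximizer. This proves (\ref{eq_closed}) and shows that $z_a\ge s_a$ on $\supp z$. There we have
\begin{equation}
\nu_a-d_az_a=\tfrac23\left(1-z_a/s_a\right),\label{eq_gap}
\end{equation}
which proves (\ref{eq_open}).
\end{proof}

\begin{lemma}\label{lem_mass}
The plan $z$ satisfies $\one^Tz\ge\one^Ty$.
\end{lemma}
So the additional closures do not reduce the total traffic of the auxiliary plan below that of the planner.
\begin{proof}
By (\ref{eq_regular}) and the symmetry of $K$,
\[
\one^Tz=z^T\left(\tfrac12D+2K\right)y=\sum_{a\in B}y_a\left(\tfrac12d_az_a+2(Kz)_a\right).
\]
If $z_a>0$, the last factor is at least $\frac12(Pz)_a=1$. If $z_a=0$, it equals $2\nu_a\ge1$.
\end{proof}

\begin{lemma}\label{lem_welfare}
The equilibrium $x$ of any exclusive agreement on $A=\supp z$ satisfies $\SW(x)\ge\frac38\one^Tz$.
\end{lemma}
This is the step that makes the assignment irrelevant. We reduce it to one inequality for each edge of the conflict graph, which holds whether or not the two ends have the same SP.
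\begin{proof}
For $a\in A$, let $t_a=x_a/z_a$ and $r_a=\min\{t_a,\frac12\}$. By (\ref{eq_lcp}) and (\ref{eq_values}),
\[
\tfrac43\SW(x)\ge x^TDx+\tfrac43x^TQx+\sum_{a\in A}z_a\left(r_a+\tfrac12\right)\big(1-(Hx)_a\big).
\]
Subtract $\frac12\one^Tz$ from both sides, and use (\ref{eq_open}) to replace the term $\sum_az_ar_a$ by $\frac12\sum_az_ar_a(Pz)_a$. The coefficient of $d_az_a^2$ becomes $(t_a-r_a)(t_a-\frac12)=(t_a-r_a)^2$. We obtain
\begin{equation}
\tfrac43\SW(x)-\tfrac12\one^Tz\ge\sum_{a\in A}d_az_a^2(t_a-r_a)^2+\sum_{a,b\in A}K_{ab}z_az_b\,f_{o_{ab}}(t_a,t_b),\label{eq_split}
\end{equation}
where, with $r=\min\{t,\frac12\}$,
\[
f_o(t,t')=\tfrac32r-(1+o)\left(r+\tfrac12\right)t'+\tfrac43\,o\,tt'.
\]
The terms with $a=b$ in the second sum are non-negative. Indeed, $f_1(t,t)$ equals $\frac12t-\frac23t^2$ for $t\le\frac12$ and $\frac43(t-\frac34)^2$ for $t\ge\frac12$.

In the first sum we use (\ref{eq_open}) in the form
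\begin{equation}
d_az_a^2\ge\sum_{b\ne a}K_{ab}z_az_b.\label{eq_budget}
\end{equation}
The right side of (\ref{eq_split}) is then at least the sum of $z_az_bE_{o_{ab}}(t_a,t_b)$ over the edges $\{a,b\}$ within $A$. Here, with $r'=\min\{t',\frac12\}$,
\[
E_o(t,t')=(t-r)^2+(t'-r')^2+f_o(t,t')+f_o(t',t).
\]
It remains to show that $E_0,E_1\ge0$. By symmetry, assume $t\ge t'\ge0$.

\emph{Case $t\le\frac12$}: Here $t+t'\ge4tt'$, and
\[
E_0=t+t'-2tt',\qquad E_1=\tfrac12(t+t')-\tfrac43tt'.
\]

\emph{Case $t'\le\frac12\le t$}:
\begin{align*}
E_0&=(t-1)^2+\tfrac14+\left(t-\tfrac12\right)\left(\tfrac12-t'\right),\\
E_1&=(1-2t')(t-1)^2+2t'\left[\left(t-\tfrac56\right)^2+\tfrac1{18}\right].
\end{align*}

\emph{Case $t'\ge\frac12$}:
\begin{align*}
E_0&=(t-1)^2+(t'-1)^2,\\
E_1&=\left(t+t'-\tfrac43\right)^2+\tfrac23\left(t-\tfrac12\right)\left(t'-\tfrac12\right)+\tfrac1{18}.
\end{align*}
All six expressions are non-negative on their ranges.
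\end{proof}

Now let $y$ be optimal and let $A=\supp z$. This set does not depend on the coverage sets. By Lemmas~\ref{lem_unique}--\ref{lem_welfare}, the equilibrium is unique and
\[
\SW(x)\ge\tfrac38\one^Tz\ge\tfrac38\one^Ty=\tfrac34\OPT .
\]
Since $x^TQx\ge0$, (\ref{eq_values}) also gives $R\ge\frac23\SW(x)\ge\frac12\OPT$.

For tightness, take $N$ sub-markets of size $m=N^{-1/2}$. For each pair of them, create one SP that covers exactly that pair. Then all sub-markets conflict, and each is covered by $N-1$ SPs. Consider an equilibrium of any agreement, with total traffic $L$. Service prices are positive wherever customers are served, so $L<1$ and each SP serves at most $2m$. If $x_a>0$, then (\ref{eq_foc}) gives $1-L-x_a/m\le x_a/m+2m$. Hence
\[
\SW=\sum_ax_a\left(1-L-\frac{x_a}{2m}\right)\le\frac34L(1-L)+\frac m2\le\frac3{16}+\frac m2 .
\]
Serving all sub-markets equally gives $\OPT\ge\sqrt N/(2+4\sqrt N)$. Letting $N\to\infty$ completes the proof.
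\end{proof}

Note that $\OPT$ is non-decreasing in $W$. If the agreement of Theorem~\ref{thm_main} is redrawn when bandwidth is added, welfare therefore stays above $3/4$ of any level that was attainable before.

\subsection{Finding the Agreement}
The proof above starts from an optimal plan, which can be hard to find. As all sizes grow, $4\,\OPT$ tends to the independence number of the conflict graph \cite{motzkin}. However, the construction can start from any plan.

\begin{theorem}[From plans to agreements]\label{thm_alg}
Given a market with rational data, a rational plan $x^0$ and $\epsilon\in(0,1)$, one can find a set $A$ such that every exclusive agreement on $A$ has a unique equilibrium, with welfare at least $\frac34(1-\epsilon)\SW(x^0)$. The running time is polynomial in the input size and $1/\epsilon$.
\end{theorem}
\begin{proof}
We use the fact that convex quadratic programs can be solved exactly in polynomial time \cite{kozlov}. Let $\delta=\epsilon/8$ and $w=\max_aw_a$. We may assume $\SW(x^0)\ge w$, since otherwise we replace $x^0$ by the best plan that serves one sub-market. Delete all sub-markets with $w_a<\delta w/|V|$. Since $\SW(x+x')\le\SW(x)+\SW(x')$ for $x,x'\ge0$, this loses at most $\delta w$.

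Next we make the plan regular. While $\frac14D+K$ is not positive semidefinite on its support, use Gaussian elimination to find $v$ on that support with $v^T(\frac14D+K)v<0$. The matrix is entrywise non-negative, so $v$ has entries of both signs. The line through the plan in direction $v$ thus meets the orthant in a bounded segment, on which $\SW$ is convex. Moving to the better endpoint shrinks the support and does not lower welfare. After at most $|V|$ moves, $\SW$ is concave on the remaining support, and we maximize it there. The result is a regular $y$ with $\SW(y)\ge(1-\delta)\SW(x^0)$.

Now start from $z=0$ on $B=\supp y$. If some $a$ has $z_a=0$ and $\nu_a<\frac12(1-\delta)$, or has $0<z_a<(1-\delta)s_a$, apply the corresponding move of Lemma~\ref{lem_select}. Then maximize $g$ over the non-negative vectors supported within the new support. This is a convex program because $P\succeq\frac14D$ on $B$. It does not lower $\Psi$, and it restores $(Pz)_b=2$ on $\supp z$. Repeat until no such $a$ exists.

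By (\ref{eq_add}), (\ref{eq_drop}) and $s_a\ge\frac12w_a$, each round raises $\Psi$ by at least $\frac12\delta s_a\ge\delta^2w/(4|V|)$. Since $\Psi\le\sum_a4/(d_a+3)\le6|V|w$, there are at most $24|V|^2/\delta^2$ rounds.

Output $A=\supp z$. Lemma~\ref{lem_unique} gives uniqueness, and the proof of Lemma~\ref{lem_mass} gives $\one^Tz\ge(1-\delta)\one^Ty$. By (\ref{eq_gap}), inequality (\ref{eq_budget}) fails by at most $\frac23\delta z_a$. Also $x_a\le1/(d_a+2)\le2s_a$, so $t_a\le2/(1-\delta)\le\frac52$ and $(t_a-r_a)^2\le4$. The proof of Lemma~\ref{lem_welfare} then gives $\frac43\SW(x)\ge(\frac12-\frac83\delta)\one^Tz$. Hence
\[
\SW(x)\ge\tfrac34\left(1-\tfrac{16}3\delta\right)(1-\delta)^2\,\SW(x^0)\ge\tfrac34(1-\epsilon)\SW(x^0).\qedhere
\]
\end{proof}

\subsection{SPs' Revenue}
Suppose that the SPs can compensate each other, as suggested in \cite{mu}. They would then choose an agreement that maximizes their total revenue.

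\begin{theorem}[Agreements chosen by the SPs]\label{thm_revenue}
Among all pairs of an agreement and one of its equilibria, any pair with maximum total revenue has $\SW\ge\frac12\OPT$. The constant is tight, even for single-AP markets.
\end{theorem}
\begin{proof}
By Theorem~\ref{thm_main}, such a pair has $\SW\ge R\ge\frac12\OPT$.

For tightness, take $k\ge3$ large sub-markets of size $k$ and $N$ small ones of size $(k-1)/N$. Create one SP for each pair of a large and a small sub-market, so that the conflict graph is complete bipartite. Let $T$ and $L$ be the total traffic in the large and the small sub-markets, and let $\kappa=k^2/(k+1)>k-1$. By the Cauchy--Schwarz inequality, every plan satisfies
\[
R\le T-\frac{T^2}{\kappa}+L-\frac{L^2}{k-1}-2TL\le(T+L)-\frac{(T+L)^2}{\kappa}\le\frac\kappa4 .
\]
The middle inequality is strict if $L>0$. An exclusive agreement on the large sub-markets earns exactly $\kappa/4$. Every revenue maximizer therefore has $L=0$ and, by (\ref{eq_w}), welfare at most $k/4$. Serving only the small sub-markets gives $\OPT\ge(k-1)/(2+4(k-1)/N)$. Let $N\to\infty$ and then $k\to\infty$.
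\end{proof}

\subsection{Social Welfare under Open Access}
The next result shows how much is at stake. It also shows that the bandwidth paradox observed in \cite{mu} becomes unbounded as the number of SPs grows.

\begin{theorem}[Cost of open access]\label{thm_open}
Consider single-AP markets with $n\ge2$ SPs, and let $\epsilon>0$.
\begin{enumerate}
\item Every open-access equilibrium has $\SW\ge\OPT/(4n^2)$. For even $n\ge4$, some market has an open-access equilibrium with $\SW\le(32/(n+2)^2+\epsilon)\OPT$.
\item For every $W>1$, some market has a unique open-access equilibrium at each of the bandwidths $1$ and $W$, and the first has at least $(3n+1)/(4W)-\epsilon$ times the welfare of the second.
\item Agreements that either close a sub-market or leave it fully open guarantee only a fraction $O(1/n)$ of $\OPT$. The same holds for exclusive agreements that close nothing.
\end{enumerate}
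\end{theorem}
\begin{proof}
Let $q_i=\sum_ax_{i,a}$ and $L=\sum_iq_i$. In a single-AP market the sum in (\ref{eq_foc}) equals $q_i$. Each $R_i$ is concave in the SP's own quantities, so (\ref{eq_foc}) characterizes the equilibria. It also gives $R_i\ge q_i^2$.

\emph{Part 1}: Every profile has $x^TKx\ge\sum_iq_i^2$, so $\OPT\le n/4$. If $L\ge\frac14$ at equilibrium, then $\SW\ge L^2/n\ge\OPT/(4n^2)$. If $L<\frac14$, then (\ref{eq_foc}) gives $1\le2x_a/m_a+2L$, so $x_a\ge m_a/4$ for all $a$. Consumer surplus is then at least $\sum_am_a/32\ge\OPT/16\ge\OPT/(4n^2)$.

For the example, let $n=2k$. Take sub-markets of size $\mu\ge2$ with coverage sets $\{1,\dots,k\}$, $\{k+1,\dots,2k\}$, and $\{i,k+i\}$ for $i\le k$. Let each SP serve $q=1/((k+1)(1+1/\mu))$ in whichever of the first two it covers, and nothing elsewhere. This satisfies (\ref{eq_foc}) because $1-2kq\le q$. As $\mu\to\infty$, its welfare tends to $2k/(k+1)^2$. The other $k$ sub-markets do not conflict with each other, and their optimal welfare tends to $k/4$.

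\emph{Part 2}: Give each SP a dedicated sub-market of size $2/(n-1)$, and add a common sub-market of size $\mu$ covered by all SPs. At bandwidth $W\ge1$, the equilibrium conditions are the first-order conditions for maximizing the potential
\[
\one^Tx-\sum_a\frac{x_a^2+\sum_ix_{i,a}^2}{2m_a}-\frac{x^TKx+\sum_iq_i^2}{2W}.
\]
Take a direction with dedicated components $\xi_i$ and common components $\eta_i$, whose sums are $\xi$ and $\eta$. The negative of the second derivative in this direction is
\[
(n-1)\sum_i\xi_i^2+\frac{\eta^2+\sum_i\eta_i^2}{\mu}+\frac{\sum_i\xi_i^2+2\xi\eta+\eta^2+\sum_i(\xi_i+\eta_i)^2}{W}.
\]
This is positive for every non-zero direction, since $2\xi\eta+\eta^2\ge-n\sum_i\xi_i^2$. The equilibrium is therefore unique. In it each SP serves $u$ dedicated and $v$ common customers, where
\begin{equation}
(n-1)u+\frac{2u+(n+1)v}{W}=1,\qquad \frac{(n+1)v}{\mu}=(n-1)\left(1-\frac1W\right)u.\label{eq_star}
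\end{equation}
At $W=1$ we get $v=0$, $u=1/(n+1)$ and $\SW=n(3n+1)/(4(n+1)^2)$. For fixed $W>1$ and $\mu\to\infty$, we get $u\to0$, $v\to W/(n+1)$ and $\SW\to nW/(n+1)^2$.

\emph{Part 3}: For the first claim, take one sub-market of size $\mu\to\infty$ covered by all SPs. Its open-access welfare tends to $n/(n+1)^2$, while $\OPT\to\frac14$.

For the second claim, take one sub-market of size $\mu$ for each set of $\lfloor n/2\rfloor+1$ SPs. All of them conflict. An exclusive agreement that closes nothing uses $j\ge n/2$ SPs, since otherwise some coverage set contains only unused SPs. By (\ref{eq_foc}), each of these $j$ SPs has $0\le1-L-q_i\le2/\mu$. As $\mu\to\infty$, welfare tends to $j/(j+1)^2<2/n$, while $\OPT\to\frac14$.
\end{proof}

\subsection{Weighted Interference}
We now let $K$ be any symmetric matrix with non-negative entries. This can represent interference that decays with distance. In this setting we also consider \emph{partial closure}, which replaces a size $m_a$ by a smaller one. It corresponds to opening only part of an area in which customer types are evenly mixed. The benchmark $\OPT$ always refers to the original sizes.

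\begin{theorem}[Weighted interference]\label{thm_weighted}
Let $K$ be symmetric and entrywise non-negative. Some exclusive agreement has a unique equilibrium with $\SW\ge R\ge\frac12\OPT$, and no larger fraction of $\OPT$ can be guaranteed by agreements. If partial closure is allowed, some exclusive agreement has a unique equilibrium with $\SW\ge\frac34\OPT$.
\end{theorem}
\begin{proof}
Let $y$ be optimal with support $B$, and assign each sub-market of $B$ to an SP that covers it. Condition (\ref{eq_regular}) and Lemma~\ref{lem_unique} hold with the same proofs. Let $\bar x$ maximize $\one^Tx-\frac12x^THx$ over $0\le x\le y$. If $\bar x_a=0$ for some $a\in B$, then $(H\bar x)_a\le2(Ky)_a<1$, which contradicts optimality. So $\bar x_a>0$ and $(H\bar x)_a\le1$ on $B$, with equality when $\bar x_a<y_a$.

Let $\gamma=y-\bar x\ge0$. If $\gamma_a>0$, then
\[
d_a\bar x_a+2(K\bar x)_a\ge(H\bar x)_a=1=\tfrac12d_ay_a+2(Ky)_a .
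\]
This rearranges to $\frac14d_a\gamma_a+(K\gamma)_a\le\frac14d_a\bar x_a$, which also implies $\gamma_a\le\bar x_a$. Hence $\OPT-\SW(\bar x)=\gamma^T(\frac14D+K)\gamma\le\frac14\bar x^TD\bar x$. Equivalently,
\begin{equation}
\one^T\bar x-\bar x^TK\bar x\ge\OPT.\label{eq_capped}
\end{equation}

\emph{Partial closure}: Shrink the sizes so that $d_a$ becomes $d_a'=(1-((K+Q)\bar x)_a)/\bar x_a\ge d_a$. Since $\frac14D'+K\succeq0$ on $B$, the proof of Lemma~\ref{lem_unique} shows that $\bar x$ is the unique equilibrium. We have $\bar x^TD'\bar x\le\one^T\bar x-\bar x^TK\bar x$. Its welfare is therefore at least $\frac34(\one^T\bar x-\bar x^TK\bar x)\ge\frac34\OPT$.

\emph{Whole sub-markets}: Let $G=K-Q$ and $\rho(x)=\one^Tx-x^TGx$. Maximize $\rho$ over the compact set of plans on $B$ that satisfy $(Hx)_a\le1$ whenever $x_a>0$. By (\ref{eq_capped}), the maximum is at least $\OPT$. Call $a$ \emph{slack} if $x_a>0$ and $(Hx)_a<1$. Choose a maximizer $x$ for which the size of the support plus the number of slack sub-markets is smallest.

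Suppose that $a$ is slack. Let $S$ consist of $a$ and the non-slack members of $\supp x$. Since $H$ is positive definite, there is a $v$ supported on $S$ with $(Hv)_a=1$ and $(Hv)_b=0$ for $b\in S\setminus\{a\}$. Let $u$ be the part of $v$ on sub-markets whose SP differs from that of $a$. Then $u^THv=0$, so $u^TG(v-u)=u^TH(v-u)=-u^THu$. Also $(v-u)^TG(v-u)=0$. It follows that
\[
v^TGv=-2u^THu+u^TGu=-u^T(H+D+2Q)u\le0 .
\]
Thus $\rho$ is convex along $x+\tau v$. These plans are feasible for small $\tau$ of either sign, so $\rho$ is constant along the line. Increase $\tau$ until a positive coordinate vanishes or a slack constraint becomes tight. This must happen because $(Hv)_a=1$, and it contradicts the choice of $x$.

Hence nothing is slack, and $x$ is the unique equilibrium of the exclusive agreement on $\supp x$. By (\ref{eq_values}), $R=\frac12x^T(H-G)x=\frac12\rho(x)\ge\frac12\OPT$.

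\emph{Tightness}: Take $N$ sub-markets, each covered only by its own SP, with $D=\epsilon I$ and $K=I+\epsilon\one\one^T$. If $j$ of them are open, each carries $1/(2+2\epsilon+\epsilon j)$ at equilibrium. Thus
\[
\SW=\frac{j(1+\frac74\epsilon)}{(2+2\epsilon+\epsilon j)^2}\le\frac{1+\epsilon}{8\epsilon}.
\]
Serving all sub-markets equally gives $\OPT\ge N/(4+\epsilon+4\epsilon N)$, which tends to $1/(4\epsilon)$ as $N\to\infty$. Now let $\epsilon\to0$.
\end{proof}

\section{Numerical Results}
We illustrate the results with ten SPs. Each has a dedicated area of size $0.002$, and all cover a common area of size $0.98$. This is a rescaled instance of the market in part 2 of Theorem~\ref{thm_open}, so its open-access equilibrium is unique for $W\ge0.009$ and follows from (\ref{eq_star}). Table~\ref{tab} compares it with two exclusive agreements. One opens only the dedicated areas, and the other opens only the common area.

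\begin{table}[h]
\centering
\caption{Social welfare (in units of $10^{-3}$) versus bandwidth $W$.}\label{tab}
\begin{tabular}{c|cccc}
$W$ & Open access & Dedicated areas only & Common area only & $\OPT$\\\hline
0.009 & 5.76 & 5.76 & 2.24 & 6.92\\
0.01 & 0.914 & 5.90 & 2.49 & 7.14\\
0.02 & 1.79 & 6.61 & 4.95 & 8.33\\
0.05 & 4.89 & 7.12 & 12.2 & 12.2\\
0.1 & 11.0 & 7.30 & 23.7 & 23.8\\
5 & 355 & 7.50 & 290 & 357
\end{tabular}
\end{table}

Raising $W$ from $0.009$ to $0.01$ draws the SPs into the common area and divides open-access welfare by more than six. Closing the common area, as in \cite{mu}, prevents this loss. At $W=0.05$ and $W=0.1$, however, that agreement falls well below $\frac34\OPT$, while giving the common area to one SP is nearly optimal. The right areas to close therefore depend on the bandwidth. At $W=5$, open access beats both agreements, so a regulator should still compare an agreement with open access before adopting it.

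\section{Conclusions}
For a single shared band with linear demand and latency, we showed that deciding who may serve where is enough to obtain a unique equilibrium with $3/4$ of the optimal welfare on every conflict graph. The guarantee is $1/2$ if the SPs choose the agreement to maximize total revenue. Both constants are tight, whereas open access has no constant guarantee.

These results concern total welfare, and the fairness concern raised in \cite{mu} remains, since customers in closed areas receive no service. When open access yields less than half of the optimum, the revenue in Theorem~\ref{thm_main} is large enough to repay every SP and customer their entire open-access payoff. It remains open what can be guaranteed if every area must receive a fair share of service, or if demand and latency are nonlinear.

\end{document}
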